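# How Much Must Be Hidden? A Sharp Threshold for Relaxing the Sparsity Principle in Partially Observable Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When each observation shows only some of the latent causal variables, an $L_0$ penalty can disentangle them, whatever their causal relations. In practice the penalty is replaced by a continuous one. We ask how often each variable must be hidden for the guarantee to survive this replacement. For linear mixing and independent masks that reveal each variable with probability $p$, we show that a volume-normalized continuous penalty can identify every causal model if and only if $p<1/2$. The penalty $|t|^r$ with $0<r\le1$ succeeds whenever $p<1-2^{r/2-1}$, with an error bound that is uniform in the dimension, the mixing and the causal model. For centered Gaussian causal models, the batch-normalized $L_1$ penalty used in practice always succeeds if and only if $p\le1/2$. This guarantee extends to piecewise linear mixing without group labels. The proofs rest on two sharp Khintchine inequalities for biased Bernoulli variables.

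## 1 Introduction

Causal representation learning (CRL) seeks to recover causally related latent variables from unstructured measurements (Schölkopf et al., 2021). Xu et al. (2024) showed that partial observability helps with this task. If each sample displays its own unknown subset of the variables, then minimizing the expected number of nonzero coordinates disentangles them. For linear mixing, this requires no parametric causal model, and it works even if variables are hidden very rarely.

The $L_0$ norm is hard to optimize, and any noise with a density makes it constant over invertible linear encoders. The methods of Xu et al. (2024, 2026) use an $L_1$ penalty instead, which their theorems do not cover. We ask whether a continuous penalty can keep a guarantee that holds for *every* causal model.

To see the obstacle, consider two cars in a convoy, each visible independently with probability $p$. Let $Z_j$ be the speed of car $j$ when it is visible, and zero otherwise. When both are visible, $Z_1-Z_2$ is tiny but nonzero. The $L_0$ norm charges it in full, while a continuous penalty charges almost nothing. The difference therefore looks active with probability $2p(1-p)$, which is below $p$ once $p>1/2$. We show that this two-variable obstruction gives the exact threshold in all dimensions.

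Our contributions are as follows:

- For every $p<1/2$, we give an explicit continuous penalty that identifies all causal models and tolerates noise (Thm. 3.1, Cor. 3.2). The masks may depend on the causal variables. With a dimension-dependent exponent, they may also depend arbitrarily on each other (Thm. 3.3).
- We prove that no such penalty exists for $p\ge1/2$. For volume-normalized $L_1$, we locate the threshold between $1-1/\sqrt2$ and $0.35$ (Thms. 3.1 and 3.4).
- We find the exact threshold of batch-normalized $L_1$ for centered Gaussian models (Thm. 3.5), and extend the guarantees to piecewise linear mixing (Cor. 3.6).

## 2 Problem setting

**Causal variables $C$.** The causal variables form a random vector $C\in\mathbb R^n$, with $n\ge2$. Unless stated otherwise, its law is arbitrary and need not have a density.

**Mask variables $Y$.** The mask $Y\in\{0,1\}^n$ records which variables are measured. We fix $p\in(0,1)$ and write $q=1-p$.

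**Assumption 2.1** (Rate at most $p$). There is a latent context $U$, possibly constant, such that given $(C,U)$ the $Y_j$ are independent and $\mathbb P(Y_j=1\mid C,U)\le p$.

We call the masks *i.i.d. with rate $p$* if they are i.i.d. Bernoulli($p$) and independent of $C$.

**Observations $X$.** The masked causal variables are $Z=Y\odot C$, and we observe $X=f(Z)$. Until Sec. 3.4, the mixing $f$ and the encoder $g$ are invertible affine maps of $\mathbb R^n$. An injective affine $f$ into $\mathbb R^d$ reduces to this case by choosing coordinates on its image. Invertibility of $g$ plays the role of perfect reconstruction.

**Definition 2.2.** The encoder $g$ *identifies* $Z$ if $g(X)=PDZ$ almost surely, for a permutation matrix $P$ and an invertible diagonal matrix $D$.

**Penalties.** A *continuous penalty* is a continuous even function $\rho$ of at most polynomial growth, nondecreasing on $[0,\infty)$, with $\rho(0)=0$. Shrinking $g$ lowers any such penalty, so a scale must be fixed. Batch normalization imposes $\operatorname{Var}g_i(X)=1$. Volume normalization instead minimizes

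$$\mathcal L_\rho(g)=\sum_{i=1}^n\mathbb E\,\rho(g_i(X))-\log|\det\nabla g|.$$

We write $\mathcal L_r$ when $\rho(t)=|t|^r$. Minimizing $\mathcal L_1$ is maximum likelihood ICA with a Laplace prior.

**Error.** Let $s_j=(\mathbb E|Z_j|^r)^{1/r}$ and $\bar z_j=z_j/s_j$. Write $g(f(z))=W\bar z+b$, where $W$ has rows $w_i$. We measure entanglement by

$$\operatorname{err}(g)=\min_{\sigma}\frac1n\sum_{i=1}^n\big(\sin\angle(w_i,e_{\sigma(i)})\big)^r,$$

where $\sigma$ ranges over permutations. Throughout, $\|\cdot\|$ is the Euclidean or Hilbert norm.

## 3 Identifiability via a Relaxed Sparsity Principle

We first give the guarantees that hold for all causal models and then show where they end. We then turn to batch normalization and piecewise linear mixing.

### 3.1 Linear Mixing Function

For $0<r\le1$, define

$$p_r=1-2^{r/2-1}.$$

Thus $p_1\approx0.293$, $p_{1/2}\approx0.405$, and $p_r\to1/2$ as $r\to0$.

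**Theorem 3.1** (Element-wise Identifiability for Every Causal Model). *Let $0<r\le1$. Suppose Ass. 2.1 holds with $p<p_r$, and $0<\mathbb E|Z_j|^r<\infty$ for all $j$. Then $\mathcal L_r$ attains its minimum, and every minimizer identifies $Z$. Moreover, every encoder satisfies*

$$\operatorname{err}(g)\le\frac{2r}{p_r-p}\cdot\frac{\mathcal L_r(g)-\min\mathcal L_r}{n}.$$

In particular, Laplace ICA recovers arbitrarily dependent integrable sources that are masked at a rate of at most $0.29$.

The proof is in App. A.1 and A.2. Its core is an inequality for i.i.d. masks with rate $p$:

$$\mathbb E|b+a\cdot Y|^r\ge p\,\|a\|^r .\tag{1}$$

This holds for all $n$, $a\in\mathbb R^n$ and $b\in\mathbb R$ exactly when $p\le p_r$. We apply it conditionally on $C$, so the masks supply all the randomness we need. Hadamard's inequality then compares the row norms with the determinant. The argument is stable under perturbations, including ones that depend on $Z$.

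**Corollary 3.2** (Robustness to Noise). *Under the assumptions of Thm. 3.1, suppose we observe $X=f(Z+\xi)$, where $\mathbb E|w\cdot\bar\xi|^r\le\eta<1$ for all unit vectors $w$. Then every minimizer of $\mathcal L_r$ satisfies*

$$\operatorname{err}(g)\le\frac{2}{p_r-p}\log\frac{1+\eta}{1-\eta}.$$

Conditional independence of the masks is what allows one exponent to serve all dimensions. Without it, we can still reach every $p<1/2$.

**Theorem 3.3** (Dependent Masks). *Suppose only that $\mathbb P(Y_j=1\mid C,Y_{-j})\le p<1/2$ for all $j$. Let $0<r\le1$ satisfy $n^{r/2}<2-2p$, and assume $0<\mathbb E|Z_j|^r<\infty$. Then $\mathcal L_r$ attains its minimum, and every minimizer identifies $Z$.*

### 3.2 Is any continuous penalty enough when $p\ge1/2$?

At $p=1/2$, no method can have a guarantee like Cor. 3.2.

**Example 3.1.** Let $C_1=C_2=G\sim N(0,1)$, with i.i.d. masks of rate $1/2$. Both $(Z_1,Z_2)$ and $(Z_1,Z_1-Z_2)$ are uniform mixtures of the laws of $(0,0)$, $(G,0)$, $(0,G)$ and $(G,G)$. Hence $f(z)=z$ and $f(z)=(z_1,z_1-z_2)$ give the same observed law, and no encoder has small error for both. The same observed law arises from the non-degenerate model $C_2=G+\delta\varepsilon$, with $\varepsilon$ an independent standard Gaussian, after adding the arbitrarily small noise $\xi=(0,-\delta Y_2\varepsilon)$.

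The relaxed objectives fail even without noise, on models to which the $L_0$ theorem of Xu et al. (2024) applies. We say that $\rho$ *fails at rate $p$* if there is a non-degenerate linear Gaussian structural causal model (SCM), with i.i.d. masks of rate $p$, for which no encoder of the form $g(X)=PDZ+b$ minimizes $\mathcal L_\rho$.

**Theorem 3.4** (Limits of Relaxation).

*(i) Every continuous penalty fails at every rate $p\ge1/2$.*

*(ii) The penalty $|t|$ fails at every rate $p\ge0.35$.*

The proof is in App. A.3. Together, Thm. 3.1 and part (i) show that a continuous penalty valid for all causal models exists exactly when $p<1/2$.

### 3.3 Batch-Normalized $L_1$ Penalty

Batch normalization cannot work for all causal models. If $\mathbb E|Z_j|/\sqrt{\operatorname{Var}Z_j}$ is smaller for $j=1$ than for $j=2$, then the standardized pair $(Z_1,Z_1+\delta Z_2)$ beats the standardized ground truth for small $\delta$. For centered Gaussian variables and i.i.d. masks, all these ratios equal $\sqrt{2p/\pi}$. In this case we obtain the exact threshold.

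**Theorem 3.5** (Exact Threshold for Batch-Normalized $L_1$). *Let $C\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and let the masks be i.i.d. with rate $p$. Consider encoders satisfying*

$$\operatorname{Var}g_i(X)=1\ \text{ for all }i,\qquad \mathbb E\|g(X)\|_1\le n\sqrt{2p/\pi}.\tag{2}$$

*The standardized ground truth satisfies (2) with equality.*

*(i) If $p\le1/2$, every such encoder identifies $Z$, for all $n$ and $\Sigma$.*

*(ii) If $p>1/2$, there is a $\Sigma$ with $n=2$ for which an entangled encoder satisfies (2) with strict inequality.*

*(iii) If $\Sigma$ is diagonal, every such encoder identifies $Z$, for all $p<1$.*

App. A.4 derives this from a second inequality: for $p\le1/2$ and vectors $x_j$ in a Hilbert space,

$$\Big(\mathbb E\big\|\textstyle\sum_jY_jx_j\big\|\Big)^2\ge p\;\mathbb E\big\|\textstyle\sum_jY_jx_j\big\|^2.\tag{3}$$

We take $x_j=w_jC_j\in L^2$, so the causal model enters only through the Gram matrix of these vectors.

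### 3.4 Piecewise Linear Mixing Function

Gaussianity reduces piecewise affine mixing to affine mixing (Kivva et al., 2022; Xu et al., 2024, 2026). Our results can then replace the $L_0$ step. Piecewise affine maps are assumed to have finitely many polyhedral pieces.

**Corollary 3.6** (Piecewise Linear $f$). *Let $C$ be a non-degenerate Gaussian independent of $Y$, with $\mathbb P(Y=\mathbf 1)>0$. Let $f:\mathbb R^n\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^n$ be continuous and piecewise affine, with $g\circ f$ injective. Suppose $g(X)$ is a finite mixture of possibly degenerate Gaussians.*

*(i) Thms. 3.1 and 3.3, under their assumptions on the masks, hold with $g(X)$ in place of $X$.*

*(ii) If $C$ is centered, the masks are i.i.d. with rate $p\le1/2$, and (2) holds, then $g$ identifies $Z$.*

The proof, in App. A.5, does not use labels for the observability patterns.

## 4 Consequences for Implementation

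The second stage of Xu et al. (2026) fits an affine map to an affinely identified representation. If this stage minimizes $\mathcal L_r$ with $r\le1$ and $r<2\log_2(2-2p)$, then Thm. 3.1 applies. This covers unequal rates, nonzero means and unknown mask values, and there is no sparsity level to tune.

For ten causally related Gaussian variables, Xu et al. (2024) report a mean correlation of $0.996$ with the ground truth when 50% are measured, and $0.877$ when 75% are measured. For independent variables at 75%, they report $0.998$. This pattern agrees with the three parts of Thm. 3.5, although optimization error may also contribute to it.

## 5 Related Work

The closest CRL results are those of Xu et al. (2024), who build on Lachapelle et al. (2023), and of Xu et al. (2026), who remove the need for group labels. Both establish identifiability for $L_0$ and implement $L_1$. Gao and Sick (2026) also exploit visibility, but with known measurement patterns and temporal data.

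In dictionary learning, Hu and Huang (2023) prove global identifiability for volume-normalized $L_1$ under a *sufficiently scattered* condition, which they verify for independent Bernoulli–Gaussian coefficients. Sun and Huang (2025) and Poe et al. (2026) extend this approach to overcomplete dictionaries and dynamical systems. Our passage from row bounds to a determinant bound follows this line of work. In population form, the scattering condition requires $\mathbb E|w\cdot\bar Z|\ge\|w\|$. Lemma A.4 and the sharpness of (1) show that masking alone forces this inequality, for every coefficient law, exactly when $p\le1-1/\sqrt2$. Wang et al. (2020) allow dependent coefficients under Bernoulli masks. They characterize sharp local minima, through a condition that involves both the dictionary and the coefficient law.

Inequalities (1) and (3) are biased relatives of Szarek's (1976) inequality. The Fourier step for (1) follows Haagerup (1981). Havrilla and Tkocz (2021) adapted his method to symmetric variables with an atom at zero, and Zhou (2026) adapted it to first moments of weighted Bernoulli sums. For $r=1$, our Fourier step is close to theirs. The proof of (3) adds a coupling of disjoint masks to the spectral argument of Latała and Oleszkiewicz (1994), whose theorem gives the case $p=1/2$. Oleszkiewicz (2003) obtained moment comparisons for biased variables that are optimal up to a universal factor.

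## 6 Conclusions and Limitations

A continuous sparsity penalty can identify every causal model exactly when each variable is hidden more often than it is seen. Several questions remain open. We have not determined the exact threshold of volume-normalized $L_1$ within $[1-1/\sqrt2,\,0.35]$. The constant $p_r$ is optimal for (1), but may not be optimal for identification. We do not know whether the exponent in Thm. 3.3 must depend on $n$, and our assumptions exclude masks of a fixed size. Finally, our guarantees concern population objectives and do not address how to minimize them.

## References

- Gao, S. and Sick, B. (2026). Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461.
- Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Math.* 70.
- Havrilla, A. and Tkocz, T. (2021). Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. *Israel J. Math.* arXiv:1912.13345.
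- Hu, J. and Huang, K. (2023). Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. *NeurIPS*.
- Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- Lachapelle, S. et al. (2023). Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. *ICML*.
- Latała, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109.
- Oleszkiewicz, K. (2003). On a nonsymmetric version of the Khinchine–Kahane inequality. In *Stochastic Inequalities and Applications*.
- Poe, K., Tadipatri, U. K. R., Haeffele, B. D. and Vidal, R. (2026). BLISS: global blind identification of linear systems with sparse inputs. arXiv:2604.00520.
- Schölkopf, B. et al. (2021). Toward causal representation learning. *Proc. IEEE* 109.
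- Sun, Y. and Huang, K. (2025). Global identifiability of overcomplete dictionary learning via L1 and volume minimization. *ICLR*.
- Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- Wang, Y., Wu, S. and Yu, B. (2020). Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. *JMLR* 21.
- Xu, D., Yao, D., Lachapelle, S., Taslakian, P., von Kügelgen, J., Locatello, F. and Magliacane, S. (2024). A sparsity principle for partially observable causal representation learning. *ICML*. arXiv:2403.08335.
- Xu, D., Lachapelle, S. and Magliacane, S. (2026). Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing. *AISTATS*. arXiv:2604.13218.
- Zhou, Y. (2026). The optimal constant for minimum weight feedback arc sets in oriented graphs. arXiv:2607.20996.

## A Proofs

### A.1 A sharp moment inequality for masks

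Fix $0<r\le1$. We begin with two elementary bounds.

**Lemma A.1.** *For $\tau\in[0,1]$ and real $R,a$,*

$$(1-\tau)|R|^r+\tau|R+a|^r\ge\tau|a|^r+(1-2\tau)|R|^r.\tag{4}$$

*For $k\ge2$ and $0\le y\le x$,*

$$\big(x^2+(k-1)y^2\big)^{r/2}\le x^r+(k^{r/2}-1)y^r.\tag{5}$$

*Proof.* Inequality (4) follows from $|a|^r\le|R|^r+|R+a|^r$. For (5), the function $u\mapsto(1+(k-1)u^{2/r})^{r/2}$ is the $\ell_{2/r}$ norm of an affine function of $u$, so it is convex. It therefore lies below its chord on $[0,1]$. Take $u=(y/x)^r$. ∎

Let $\kappa>0$ be the constant for which

$$|x|^r=\kappa\int_0^\infty(1-\cos tx)\,t^{-1-r}dt\qquad(x\in\mathbb R).\tag{6}$$

Define $I(m)=\int_0^\infty(1-|\cos t|^{2m})\,t^{-1-r}dt$. Taking $x=2$ in (6) gives $I(1)=2^{r-1}/\kappa$.

**Lemma A.2.** *For all real $m\ge1$, we have $I(m)\ge m^{r/2}I(1)$.*

*Proof.* Put $\alpha=r/2$. By Tonelli's theorem, $I(m)-I(1)=\int_1^mJ(k)\,dk$, where

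$$J(k)=\int_0^\infty|\cos t|^{2k}(-\log\cos^2t)\,t^{-1-r}dt.$$

It suffices to show that $J(k)\ge\alpha I(1)k^{\alpha-1}$ for $k\ge1$.

Fold the integral onto $(0,\pi/2)$, using evenness and periodicity. Since $(1+r)/2\le1$, the resulting weight satisfies

$$\sum_{l\in\mathbb Z}|t+l\pi|^{-1-r}\ge\Big(\sum_{l\in\mathbb Z}(t+l\pi)^{-2}\Big)^{(1+r)/2}=(\sin t)^{-1-r}.$$

Substitute $u=-\log\cos^2t$, and use $u/(1-e^{-u})\ge1+u/2$ and $1-e^{-u}\le u$. With $\chi(u)=e^{-u/2}(1+u/2)$, we get

$$J(k)\ge\frac12\int_0^\infty\frac{u\,e^{-ku}e^{-u/2}}{(1-e^{-u})^{1+\alpha}}du\ge\frac12\int_0^\infty e^{-ku}u^{-\alpha}\chi(u)\,du=\frac{\Gamma(1-\alpha)}2\,k^{\alpha-1}\,\mathbb E\chi(V/k),$$

where $V\sim\mathrm{Gamma}(1-\alpha,1)$. The function $\chi$ is decreasing, and $V/k$ is stochastically dominated by a standard exponential. Hence $\mathbb E\chi(V/k)\ge\int_0^\infty e^{-u}\chi(u)\,du=8/9$, and

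$$J(k)\ge\tfrac49\,\Gamma(1-\alpha)\,k^{\alpha-1}.$$

Averaging (6) over $x\sim N(0,1)$ gives $2^\alpha\Gamma(\alpha+\frac12)/\sqrt\pi=\kappa2^{-\alpha}\Gamma(1-\alpha)/r$. Since $\Gamma\ge1$ on $(0,1]$ and $\pi<256/81$,

$$\alpha I(1)=\frac{\sqrt\pi\,\Gamma(1-\alpha)}{4\,\Gamma(\alpha+\frac12)}\le\tfrac49\,\Gamma(1-\alpha).\qquad∎$$

We now prove a strengthened form of (1). Write $a_T$ for the restriction of $a$ to the coordinates in $T$.

**Theorem A.3.** *Let $Y_j$ be i.i.d. Bernoulli($p$) with $p\le p_r$, and put $c=1-p/p_r$. For all $a\in\mathbb R^n$, $b\in\mathbb R$ and $T\subseteq[n]$,*

$$\mathbb E|b+a\cdot Y|^r\ge p\Big[(1-c)\|a\|^r+c\big(\|a_T\|^r+\|a_{T^c}\|^r\big)\Big].\tag{7}$$

Taking $T=\emptyset$ gives (1). For $a=(1,-1)$ and $b=0$, inequality (1) reads $2pq\ge2^{r/2}p$, so it fails whenever $p>p_r$.

*Proof.* We use induction on $n$, the case $a=0$ (including $n=0$) being trivial. Note that

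$$2q=(1-c)2^{r/2}+2c.\tag{8}$$

**Case 1: some coordinate, say the first, has $a_1^2\ge\|a\|^2/2$.** Put $x=|a_1|$ and $y=\|a_{-1}\|\le x$. Condition on $R=b+\sum_{j>1}a_jY_j$. By (4), the induction hypothesis and (8),

$$\tfrac1p\mathbb E|b+a\cdot Y|^r\ge x^r+(1-2p)y^r=(1-c)\big[x^r+(2^{r/2}-1)y^r\big]+c\,[x^r+y^r].$$

The first bracket is at least $\|a\|^r$, by (5). For the second, the function $s\mapsto s^{r/2}+(\|a\|^2-s)^{r/2}$ increases on $[0,\|a\|^2/2]$, and whichever of $a_T,a_{T^c}$ omits the first coordinate has squared norm at most $y^2$. So the second bracket is at least $\|a_T\|^r+\|a_{T^c}\|^r$.

**Case 2: $a_j^2<\|a\|^2/2$ for all $j$.** Rescale so that $\|a\|=1$, discard zero coordinates, and put $m_j=1/(2a_j^2)\ge1$. By the weighted AM–GM inequality,

$$\mathbb E\cos\big(t(b+a\cdot Y)\big)\le\prod_j|q+pe^{ita_j}|=\prod_j\Big(1-4pq\sin^2\tfrac{ta_j}2\Big)^{1/2}\le\sum_ja_j^2\Big(1-4pq\sin^2\tfrac{ta_j}2\Big)^{m_j}.$$

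For $m\ge1$, the function $h(x)=1-(1-x)^m$ is concave on $[0,1]$ and vanishes at zero. Thus $h(4pq\,x)\ge4pq\,h(x)$. By (6) and Lemma A.2,

$$\mathbb E|b+a\cdot Y|^r\ge4pq\,\kappa\sum_ja_j^2\Big(\frac{|a_j|}2\Big)^rI(m_j)\ge2pq\sum_ja_j^2\,|a_j|^rm_j^{r/2}=2pq\,2^{-r/2}.$$

By (8), this equals $p[(1-c)+c\,2^{1-r/2}]$. Since $\|a_T\|^r+\|a_{T^c}\|^r\le2^{1-r/2}$, we obtain (7). ∎

### A.2 Proofs of Theorem 3.1, Corollary 3.2 and Theorem 3.3

For $w\ne0$, let $\theta(w)=(1-\max_jw_j^2/\|w\|^2)^{1/2}$. This is the sine of the angle between $w$ and its nearest coordinate axis.

**Lemma A.4** (One Row). *Suppose Ass. 2.1 holds with $p\le p_r$, and $0<s_j<\infty$ for all $j$. With $\Delta=p_r-p$, all $w\ne0$ and $b\in\mathbb R$ satisfy*

$$\mathbb E|b+w\cdot\bar Z|^r\ge\|w\|^r\big(1+\sqrt2\,\Delta\,\theta(w)^r\big).\tag{9}$$

*Proof.* Given $(C,U)$, draw independent Bernoulli variables $B_j$ with parameters $\mathbb P(Y_j=1\mid C,U)/p$. Put $C'_j=B_jC_j/s_j$, and let $Y'$ be an independent i.i.d. mask with rate $p$. Then $\bar Z$ has the law of $Y'\odot C'$, and $p\,\mathbb E|C'_j|^r=1$.

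For any $T$, Jensen's inequality for the $\ell_{2/r}$ norm gives

$$p\,\mathbb E\|(w\odot C')_T\|^r=p\,\mathbb E\big\|(|w_jC'_j|^r)_{j\in T}\big\|_{2/r}\ge\|w_T\|^r.$$

Assume $\|w\|=1$. Applying (7) conditionally on $C'$ yields

$$\mathbb E|b+w\cdot\bar Z|^r\ge1-c+c\big(\|w_T\|^r+\|w_{T^c}\|^r\big).$$

Choose $T$ by adding the coordinates one at a time to the side with the smaller norm. The two squared norms then differ by at most $\max_jw_j^2$. Hence the smaller norm $y$ satisfies $y^2\ge\theta(w)^2/2$. By (5),

$$\|w_T\|^r+\|w_{T^c}\|^r\ge1+(2-2^{r/2})y^r=1+2p_ry^r.$$

Now use $cp_r=\Delta$ and $y^r\ge\theta(w)^r/\sqrt2$. ∎

**Lemma A.5** (All Rows). *Let $\lambda>0$ and $0<\Delta\le1/2$. Suppose a random vector $V$ satisfies $\mathbb E|b+w\cdot V|^r\ge\lambda\|w\|^r(1+\sqrt2\Delta\theta(w)^r)$ for all $w\neq0$ and $b$. Then for every encoder $g$, with parameters $(W,b)$,*

$$\sum_i\mathbb E|b_i+w_i\cdot V|^r-\log|\det W|\ge\frac nr\Big(1+\log(r\lambda)+\frac\Delta2\operatorname{err}(g)\Big).\tag{10}$$

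*Proof.* Order the rows so that $\theta_i=\theta(w_i)$ is nondecreasing. Let $h_i\in(0,1]$ be the distance from $w_i/\|w_i\|$ to the span of the earlier rows. Then $|\det W|=\prod_ih_i\|w_i\|$.

We have $t\ge\frac1r(1+\log(rt))$ for $t>0$, and $\log(1+\sqrt2x)\ge x$ on $[0,1/2]$. So the left side of (10) is at least

$$\frac nr\big(1+\log(r\lambda)\big)+\sum_it_i,\qquad t_i=\frac\Delta r\theta_i^r-\log h_i.$$

Fix a nearest axis for each row. Going through the rows in order, match each to its nearest axis if that axis is still free. A matched row has $t_i\ge\frac\Delta r\theta_i^r$.

If the axis is taken by an earlier row $i'$, then $h_i\le\theta_i+\theta_{i'}\le2\theta_i$, because the sine of the angle is a metric on lines. The function $\frac\Delta r\theta^r-\log\min(1,2\theta)$ is minimized on $(0,1]$ at $\theta=1/2$. Hence an unmatched row has $t_i\ge\Delta/(2r)$.

Complete the matching to a permutation. Each unmatched row contributes at most $1$ to the sum defining $\operatorname{err}$. Thus $\sum_it_i\ge\frac{n\Delta}{2r}\operatorname{err}(g)$. ∎

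Finally, suppose $\mathbb P(Y_j=1\mid C,Y_{-j})\le p$, which Ass. 2.1 implies. Conditioning on $(C,Y_{-j})$ and applying (4) gives

$$\mathbb E|b+w\cdot\bar Z|^r\ge|w_j|^r+(1-2p)\,\mathbb E|b+w_{-j}\cdot\bar Z_{-j}|^r.\tag{11}$$

*Proof of Thm. 3.1.* Up to a constant independent of $g$, the objective $\mathcal L_r$ is the left side of (10) with $V=\bar Z$. By Lemma A.4, inequality (10) holds with $\lambda=1$. The encoder $W=r^{-1/r}I$, $b=0$ attains the value $\frac nr(1+\log r)$. This proves that the minimum is attained, and gives the error bound.

Every minimizer therefore has $W=PD$. For a row with a single nonzero entry, (11) shows that a nonzero offset strictly increases the objective. Hence $b=0$. ∎

*Proof of Cor. 3.2.* Let $V=\bar Z+\bar\xi$. By subadditivity of $|\cdot|^r$, the quantities $\mathbb E|b+w\cdot V|^r$ and $\mathbb E|b+w\cdot\bar Z|^r$ differ by at most $\eta\|w\|^r$. So (10) holds with $\lambda=1-\eta$. The encoder $W=(r(1+\eta))^{-1/r}I$, $b=0$ has value at most $\frac nr(1+\log(r(1+\eta)))$. Comparing the two bounds gives the claim. ∎

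*Proof of Thm. 3.3.* Let $x\ge y$ be the two largest values among the $|w_j|$. Applying (11) twice, and then (5) with $k=n$, gives

$$\mathbb E|b+w\cdot\bar Z|^r\ge x^r+(1-2p)y^r\ge\|w\|^r+(2-2p-n^{r/2})\,y^r.$$

Since $y\ge\|w\|\theta(w)/\sqrt n$, inequality (9) holds for some $\Delta\in(0,1/2]$. The proof of Thm. 3.1 now applies unchanged. ∎

### A.3 Proof of Theorem 3.4

Let $f$ be the identity and $n=2m$. Consider the SCM

$$C_1=G,\qquad C_j=\sqrt{1-\delta^2}\,C_1+\delta\varepsilon_j\quad(j>1),$$

with independent standard Gaussians $G,\varepsilon_j$. It is non-degenerate for $0<\delta<1$, and its marginals do not depend on $\delta$.

For $d>0$, put $\ell(d)=p\,\mathbb E\rho(dG)-\log d$. Shifting a centered Gaussian cannot decrease the expectation of $\rho$. Hence an encoder $PDZ+b$ has value at least $\sum_j\ell(|D_{jj}|)$, with equality when $b=0$. If $\ell$ has no minimizer, every such encoder can be improved and we are done. Otherwise, let $d$ minimize $\ell$.

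It suffices to find an encoder with value below $n\ell(d)$ at $\delta=0$. By dominated convergence, the strict inequality then persists for small $\delta>0$. At $\delta=0$ we have $Z=GY$.

*(i)* Use the following $n$ coordinates:

$$dZ_1,\qquad d(Z_j-Z_1)\ \ (1<j\le m),\qquad d(Z_j-Z_n)\ \ (m<j<n),\qquad \frac1{\sqrt m}\sum_{j\le m}(Z_{m+j}-Z_j).$$

The last equals $\sqrt m\,Z_n$ plus a combination of the others, so $|\det\nabla g|=d^{n-1}\sqrt m$. Each of the middle $n-2$ coordinates has expected penalty $2pq\,\mathbb E\rho(dG)$. This is at most $p\,\mathbb E\rho(dG)$, because $p\ge1/2$.

The last coordinate is $G$ times a normalized sum of independent, bounded, centered variables. Each of its moments is bounded uniformly in $m$, so its expected penalty is at most a constant $K$. Therefore

$$\mathcal L_\rho(g)\le(n-1)\ell(d)+K-\tfrac12\log m,$$

which is below $n\ell(d)$ for large $m$.

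*(ii)* Let $m$ be a power of two, and let $H$ be the Sylvester–Hadamard matrix of order $m$. Use the rows

$$e_{2k-1}-e_{2k}\quad(k\le m),\qquad m^{-1/2}\sum_kH_{lk}(e_{2k-1}+e_{2k})\quad(l\le m).$$

Call them $u_1,\dots,u_n$. They are orthogonal with norm $\sqrt2$, so their determinant is $\pm2^m$. After rescaling each row optimally, the objective exceeds $n\ell(d)$ by

$$\sum_i\log\frac{\mathbb E|u_i\cdot Y|}{p}-m\log2.$$

The first $m$ ratios equal $2q$. The constant row of $H$ gives the ratio $2\sqrt m$. The other $m-1$ rows of $H$ are balanced and give a common ratio. By the central limit theorem and boundedness in $L^2$, this ratio tends to $2\sqrt{q/(\pi p)}$. The excess is thus

$$\frac m2\Big(\log\frac{4q^3}{\pi p}+o(1)\Big).$$

For $p\ge0.35$ we have $4q^3\le1.0985<0.35\,\pi\le\pi p$, so the excess is negative for large $m$. ∎

### A.4 Proof of Theorem 3.5

**Lemma A.6.** *Inequality (3) holds for i.i.d. Bernoulli($p$) variables with $p\le1/2$. If equality holds, every two of the $x_j$ are linearly dependent.*

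*Proof.* Put $F(y)=\|\sum_jy_jx_j\|$, $A=\sum_j\|x_j\|^2$ and $B=\|\sum_jx_j\|^2$. Then $\mathbb EF^2=pqA+p^2B$.

Let $D_jF$ be the value of $F$ at $y_j=1$ minus its value at $y_j=0$, and let $d_j=\mathbb ED_jF$. By the triangle inequality, $|D_jF|\le\|x_j\|$. In the orthonormal basis $\prod_{j\in T}\big((y_j-p)/\sqrt{pq}\big)$, the coefficients of $F$ satisfy

$$\hat F(\{j\})^2=pq\,d_j^2,\qquad\sum_T|T|\hat F(T)^2=pq\sum_j\mathbb E(D_jF)^2.$$

It follows that

$$2\operatorname{Var}F\le pq\sum_j\mathbb E(D_jF)^2+pq\sum_jd_j^2\le pq\Big(A+\sum_jd_j^2\Big).\tag{12}$$

To bound $\sum_jd_j^2$, we couple $Y$ with a disjoint mask $Y'$ of the same law. Let the pairs $(Y_j,Y_j')$ be independent, equal to $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $p$, $p$ and $1-2p$. This is where we use $p\le1/2$.

The variables $Y_j-Y_j'$ are orthogonal, with second moment $2p$. Moreover,

$$\mathbb E\big[(F(Y)-F(Y'))(Y_j-Y_j')\big]=2p\,d_j.$$

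By Bessel's inequality and the bound $|\|u\|-\|v\||\le\|u+v\|$,

$$2p\sum_jd_j^2\le\mathbb E\big(F(Y)-F(Y')\big)^2\le\mathbb E\Big\|\sum_j(Y_j+Y_j')x_j\Big\|^2=2p(1-2p)A+4p^2B.$$

Substituting into (12) gives $\operatorname{Var}F\le pq(qA+pB)=q\,\mathbb EF^2$, which is (3).

Equality forces $|D_jF|=\|x_j\|$ everywhere. At $y=e_k$ with $k\neq j$, this reads $|\|x_j+x_k\|-\|x_k\||=\|x_j\|$. In a Hilbert space, this makes $x_j$ and $x_k$ linearly dependent. ∎

*Proof of Thm. 3.5.* Write a coordinate of $g(X)$ as $u=b+w\cdot Z$, and set $x_j=w_jC_j\in L^2$. Given $Y$, we have $u\sim N(b,F(Y)^2)$. Therefore $\mathbb EF^2=\operatorname{Var}u=1$, and

$$\mathbb E|u|\ge\sqrt{2/\pi}\;\mathbb EF.$$

The inequality is strict if $b\ne0$, as the event $Y=0$ shows.

*(i)* Lemma A.6 gives $\mathbb E|u|\ge\sqrt{2p/\pi}$, so (2) forces equality in every coordinate. Since $\Sigma$ is positive definite, the nonzero $x_j$ are linearly independent. Equality thus requires $b=0$ and exactly one nonzero $w_j$. Invertibility of $g$ gives $g(X)=PDZ$.

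*(ii)* Take the SCM of App. A.3 with $n=2$, and standardize $(Z_1,Z_1-Z_2)$. As $\delta\to0$, the absolute mean of the second coordinate tends to $\sqrt{2/\pi}\sqrt{2pq}$. This is below $\sqrt{2p/\pi}$ when $p>1/2$.

*(iii)* The $x_j$ are now orthogonal, so $F\le\sqrt A$ and $\mathbb EF^2=pA=1$. Hence $\mathbb EF\ge\mathbb EF^2/\sqrt A=\sqrt p$. Equality requires $F\in\{0,\sqrt A\}$ everywhere, which means that only one $x_j$ is nonzero. We conclude as in (i). ∎

### A.5 Proof of Corollary 3.6

Both claims follow once we show that $v=g\circ f$ is an invertible affine map. The argument is that of Kivva et al. (2022), applied to the fully measured component.

Let $v_k$ be the affine maps that agree with $v$ on its full-dimensional pieces. Each is invertible because $v$ is injective, so $v(C)$ has a density. Since $v$ is Lipschitz, it maps proper coordinate subspaces to null sets. The absolutely continuous part of the law of $v(Z)$ is therefore $\mathbb P(Y=\mathbf 1)$ times the law of $v(C)$. It is also the sum of the non-degenerate mixture components. So $v(C)$ has a real analytic density $h$.

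By injectivity, $h$ agrees with the Gaussian density of $v_k(C)$ on the image of the interior of piece $k$. By analyticity, they agree everywhere. Thus all the $v_k(C)$ have the same law. In coordinates where $C$ is standard Gaussian, each $v_k^{-1}\circ v_l$ is then orthogonal.

If pieces $k$ and $l$ meet along a facet, this orthogonal map fixes the hyperplane of the facet. It is therefore the identity or the reflection in that hyperplane. A reflection would give two points on opposite sides of the facet the same image under $v$, contradicting injectivity. Hence adjacent pieces agree, and $v$ is affine. ∎
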